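\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{On the last triple in an unnormalized Krylov subspace framework:
a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forsgren and Odland have shown that the last triple generated by an
unnormalized Lanczos process gives either a solution of a symmetric system
$Hx+c=0$ or a certificate that none exists. We give a short, self-contained
proof by computing this triple in closed form. Its scalar entry is a nonzero
multiple of the product of those eigenvalues of $H$ that are present in $c$,
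and both cases of the theorem are read off from one factored polynomial.

The same representation gives a short proof of their theorem on the
minimum-residual method.

\smallskip
\noindent{\bf MSC number:} 65F10
\end{abstract}

\section{Introduction}

Consider the system of linear equations
\begin{equation}\label{lineq}
Hx+c=0,
\end{equation}
where $H\in\R^{n\times n}$ is symmetric and $c\in\R^n$ is nonzero. The matrix
may be indefinite and singular, so a method for \eqref{lineq} should also
decide whether there is a solution. All arithmetic is exact.

The process of Lanczos \cite{lanczos} generates orthogonal vectors $q_k$ until
$q_r=0$ for some $r$. In the unnormalized form, due to Gutknecht
\cite{gut92,gut97}, one also updates a vector $y_k$ and a scalar $\delta_k$
such that $q_k=Hy_k+\delta_kc$. The main result of Forsgren and Odland
\cite[Theorem~3.1]{FO} is that \eqref{lineq} is compatible precisely when
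$\delta_r\ne0$, and that otherwise $y_r$ is a nonzero multiple of the
least-squares residual. Their argument rests on three auxiliary results: one on
the coefficients of $q_k$ in the Krylov vectors, one deriving the recursion for
$q_k$, and one on the triples, in which the $y_k$ are shown to be linearly
independent \cite[Lemma~A.1, Proposition~2.1, Lemma~2.2]{FO}. The theorem then
follows by projecting $y_r\neq0$ on the null space of $H$.

Parts of the theorem have counterparts for other methods. Choi, Paige and
Saunders \cite[Sections~2.1 and~3]{CPS} show that the last tridiagonal Lanczos
matrix is nonsingular exactly when the system is compatible, and obtain a
least-squares solution from its QR factorization. Lim, Liu and Roosta
\cite[Lemmas~1 and~2]{LLR} show that, on an incompatible system, the last
search direction of the method of conjugate gradients is a nonzero multiple of
the least-squares residual, provided that the method does not break down
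earlier. We know of no proof of the full statement other than that in
\cite{FO}.

Our proof uses that each triple is determined by one polynomial, and that the
last polynomial is known in advance. It is a nonzero multiple of
$(\lambda_1-t)\cdots(\lambda_r-t)$, where the $\lambda_i$ are the distinct
eigenvalues present in $c$. The two cases of the theorem are then that zero is
not a root and that zero is a simple root. The ingredients are classical. The
polynomials and their relation to the eigenvalues go back to Lanczos
\cite{lanczos} and to Hestenes and Stiefel \cite{HS}; for the unnormalized
setting, see \cite{gut97}. Ipsen and Meyer \cite{IM} use minimal polynomials to
explain Krylov methods, also for singular systems. Our contribution is the
observation that this factorization gives the whole theorem directly.

Section~\ref{sec-back} recalls the recursions and derives the factorization.
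The convergence theorem is proved in Section~\ref{sec-conv}, and the
minimum-residual method is treated in Section~\ref{sec-mr}. The only outside
result needed is the spectral theorem for real symmetric matrices.

\subsection{Notation}

Polynomials are real, in the variable $t$. The Krylov subspaces are
$\K_0=\{0\}$ and $\K_k=\{f(H)c:\deg f<k\}$, $k\ge1$, and $r$ is the least
$k\ge1$ with $\K_{k+1}=\K_k$. We write $\mathcal{R}(H)$ for the range of $H$
and $\mathcal{N}(H)$ for its null space. The matrix $Z$, possibly empty, has an
orthonormal basis of $\mathcal{N}(H)$ as its columns, so that $ZZ^T$ is the
orthogonal projection on $\mathcal{N}(H)$. Norms are Euclidean.

\section{Background}\label{sec-back}

Let $\theta_0,\dots,\theta_{r-1}$ be any nonzero scalars, and let $\Theta$ be
their product. The triples of \cite{FO} start from
$(q_0,y_0,\delta_0)=(c,0,1)$ and, for $k=0,\dots,r-1$, are given by
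\begin{equation}\label{rec}
\begin{aligned}
q_{k+1}&=\theta_k(-Hq_k+\alpha_kq_k+\beta_{k-1}q_{k-1}),\\
y_{k+1}&=\theta_k(-q_k+\alpha_ky_k+\beta_{k-1}y_{k-1}),\\
\delta_{k+1}&=\theta_k(\alpha_k\delta_k+\beta_{k-1}\delta_{k-1}).
\end{aligned}
\end{equation}
Here every quantity with index $-1$ is zero, and otherwise
\begin{equation}\label{ab}
\alpha_k=\frac{q_k^THq_k}{q_k^Tq_k},\qquad
\beta_{k-1}=\frac{q_{k-1}^THq_k}{q_{k-1}^Tq_{k-1}}.
\end{equation}

By the spectral theorem, $\R^n$ is the orthogonal sum of the eigenspaces of
$H$. Hence $c=\sum_ic_i$, where $c_i\ne0$, $Hc_i=\lambda_ic_i$ and the
$\lambda_i$ are distinct. For every polynomial $f$,
\begin{equation}\label{spec}
f(H)c=\sum_if(\lambda_i)c_i,
\end{equation}
so $f(H)c=0$ if and only if every $\lambda_i$ is a root of $f$. By its
definition, $r$ is the least degree of a nonzero $f$ with $f(H)c=0$. The sum
therefore has exactly $r$ terms.

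\subsection{A polynomial representation of the triples}

The following proposition contains all that is needed about the recursions.

\begin{proposition}\label{poly}
The recursions \eqref{rec} are well defined, the vectors $q_0,\dots,q_{r-1}$
are nonzero and mutually orthogonal, and $q_r=0$. There are polynomials
$p_k(t)=\delta_k+ts_k(t)$ of degree $k$ with $q_k=p_k(H)c$ and $y_k=s_k(H)c$,
$k=0,\dots,r$, the last of which is
\begin{equation}\label{last}
p_r(t)=\Theta(\lambda_1-t)\cdots(\lambda_r-t).
\end{equation}
\end{proposition}

\begin{proof}
Let $p_0=1$ and, as long as \eqref{ab} is defined, let
\[
p_{k+1}=\theta_k(-tp_k+\alpha_kp_k+\beta_{k-1}p_{k-1}),
\]
so that $p_k$ has leading term $\theta_0\cdots\theta_{k-1}(-t)^k$. The linear
map that sends $f=\delta+ts$ to $(f(H)c,\,s(H)c,\,\delta)$ sends $1$ to
$(c,0,1)$ and $tf$ to $(Hf(H)c,\,f(H)c,\,0)$. It thus turns this recursion into
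\eqref{rec}, and $p_k$ into $(q_k,y_k,\delta_k)$. For $k<r$ we have
$q_k=p_k(H)c\ne0$, since $\deg p_k<r$, so the next step is defined.

Suppose that $q_0,\dots,q_k$ are mutually orthogonal, with $k<r$. Then
\eqref{ab} makes $q_{k+1}$ orthogonal to $q_k$ and $q_{k-1}$. For $j\le k-2$ we
have $q_j^Tq_{k+1}=-\theta_k(Hq_j)^Tq_k=0$, since $Hq_j$ is a combination of
$q_{j-1}$, $q_j$ and $q_{j+1}$. By induction, $q_0,\dots,q_r$ are mutually
orthogonal.

These $r+1$ vectors lie in the span of $c_1,\dots,c_r$ and the first $r$ are
nonzero, so $q_r=0$. Hence $p_r$ has the roots $\lambda_1,\dots,\lambda_r$, and
its leading term gives \eqref{last}.
\end{proof}

Splitting off the constant term once more, write
$s_r(t)=\delta_r^{(1)}+tu(t)$ and $y_r^{(1)}=u(H)c$. Since $\deg s_r=r-1$,
\begin{equation}\label{y1}
y_r=Hy_r^{(1)}+\delta_r^{(1)}c,\qquad y_r^{(1)}\in\K_{r-1}.
\end{equation}
These are the quantities so denoted in \cite[(2.8)]{FO}, because the expansion
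of $y_r$ in $c,Hc,\dots,H^{r-1}c$ is unique.

\section{Convergence of the unnormalized recursions}\label{sec-conv}

We can now prove the theorem of Forsgren and Odland.\footnote{In part (b), the
subspace $\K_{r-1}$ is misprinted as $\K_{k-1}$ in \cite{FO}.}

\begin{theorem}[{\cite[Theorem~3.1]{FO}}]\label{conv}
The triples generated by \eqref{rec} have the following properties.
\begin{enumerate}
\item If $\delta_r\ne0$, then $x_r=y_r/\delta_r$ solves \eqref{lineq}, and thus
$c\in\mathcal{R}(H)$. Moreover, $Z^Ty_k=0$ for $k=0,\dots,r$.
\item If $\delta_r=0$, then $\delta_r^{(1)}\ne0$, $Z^Tc\ne0$ and
$y_r=\delta_r^{(1)}ZZ^Tc$. The system \eqref{lineq} has no solution, that is,
$c\notin\mathcal{R}(H)$. With $y_r^{(1)}\in\K_{r-1}$ as in \eqref{y1}, the
vector $x_r^{(1)}=y_r^{(1)}/\delta_r^{(1)}$ satisfies $H(Hx_r^{(1)}+c)=0$ and
minimizes $\|Hx+c\|^2$ over $\R^n$.
\end{enumerate}
\end{theorem}

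\begin{proof}
By \eqref{last}, $\delta_r=p_r(0)=\Theta\lambda_1\cdots\lambda_r$.

For (a), divide $Hy_r+\delta_rc=q_r=0$ by $\delta_r$. No $\lambda_i$ is zero,
so every $c_i$, and by \eqref{spec} every $y_k$, is orthogonal to
$\mathcal{N}(H)$.

For (b), exactly one $\lambda_i$ is zero, say $\lambda_1$. Then
$ZZ^Tc=c_1\ne0$ and
\[
s_r(t)=p_r(t)/t=-\Theta(\lambda_2-t)\cdots(\lambda_r-t).
\]
Hence $\delta_r^{(1)}=s_r(0)\ne0$, and \eqref{spec} gives
$y_r=\delta_r^{(1)}c_1$. Now \eqref{y1} reads $Hx_r^{(1)}+c=c_1$. Since
$Hc_1=0$, we get $H(Hx_r^{(1)}+c)=0$ and, for every $x$,
\begin{equation}\label{pyth}
\|Hx+c\|^2=\|H(x-x_r^{(1)})\|^2+\|c_1\|^2.
\end{equation}
This is always positive, and it is smallest at $x=x_r^{(1)}$.
\end{proof}

In case (b), $y_r$ certifies incompatibility, since $Hy_r=0$ while
$c^Ty_r=\delta_r^{(1)}\|c_1\|^2\ne0$. The proof also gives the value
$\delta_r^{(1)}=-\Theta\lambda_2\cdots\lambda_r$, the empty product for $r=1$
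being one.

In \cite{FO} the triples are also characterized, up to scaling, without the
recursions. That description is covered as well. A nonzero pair
$(y,\delta)\in\K_r\times\R$ with $Hy+\delta c=0$ comes from a nonzero
polynomial $\delta+ts$ of degree at most $r$ with the roots
$\lambda_1,\dots,\lambda_r$. It is therefore $(y_r,\delta_r)$ for a suitable
$\theta_{r-1}$.

The following example has $\delta_1=0$, so the method of conjugate gradients
would break down in its first step.

\begin{example}
Let $H=\operatorname{diag}(0,1,-1)$, $c=(1,1,1)^T$ and $\theta_k=1$. Then $r=3$
and
\[
p_1=-t,\qquad p_2=t^2-\tfrac23,\qquad p_3=t-t^3=(0-t)(1-t)(-1-t).
\]
Thus $\delta_3=0$ and $s_3=1-t^2$. The certificate is $y_3=c-H^2c=(1,0,0)^T$,
and $x_3^{(1)}=-Hc=(0,-1,1)^T$ is a least-squares solution.
\end{example}

\section{Application to the minimum-residual method}\label{sec-mr}

In the minimum-residual method, see, e.g., Paige and Saunders \cite{PS}, the
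iterate $x_k^{MR}$ is a minimizer of $\|Hx+c\|^2$ over $\K_k$, with residual
$g_k^{MR}=Hx_k^{MR}+c$. The second theorem of \cite{FO} expresses these
iterates in the triples. We follow the reduction made there, but the
Cauchy--Schwarz inequality replaces the Lagrange multipliers, and the minimum
norm is read off from \eqref{spec}.

\begin{theorem}[{\cite[Theorem~4.1]{FO}}]\label{mr}
For $k=0,\dots,r$, the minimizers $x_k^{MR}$ are exactly the vectors
$\sum_{i=0}^k\gamma_iy_i$ whose coefficients solve
\begin{equation}\label{qp}
\text{minimize}\quad\tfrac12\sum_{i=0}^k\gamma_i^2q_i^Tq_i
\qquad\text{subject to}\quad\sum_{i=0}^k\gamma_i\delta_i=1.
\end{equation}
\begin{enumerate}
\item If $k<r$, then $g_k^{MR}\ne0$ and
\[
x_k^{MR}=\frac1{\sigma_k}\sum_{i=0}^k\frac{\delta_i}{q_i^Tq_i}y_i,
\qquad\text{where}\quad\sigma_k=\sum_{i=0}^k\frac{\delta_i^2}{q_i^Tq_i}.
\]
\item If $\delta_r\ne0$, then $x_r^{MR}=y_r/\delta_r=x_r$ and $g_r^{MR}=0$.
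\item If $\delta_r=0$, then $x_r^{MR}=x_{r-1}^{MR}+\gamma_ry_r$ with $\gamma_r$
arbitrary, and $g_r^{MR}=g_{r-1}^{MR}\ne0$. Both $x_{r-1}^{MR}$ and $x_r^{MR}$
minimize $\|Hx+c\|^2$ over $\R^n$, and the minimizer of least norm is obtained
for $\gamma_r=-y_r^Tx_{r-1}^{MR}/(y_r^Ty_r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\deg p_i=i$, the polynomials $1+ts$ with $\deg s<k$ are exactly the sums
$\sum_{i=0}^k\gamma_ip_i$ with $\sum_i\gamma_i\delta_i=1$. Hence $\K_k$
consists of the vectors $x=\sum_i\gamma_iy_i$ with $\gamma$ feasible in
\eqref{qp}. For these, $Hx+c=\sum_i\gamma_iq_i$, and orthogonality gives the
first claim.

For (a), $\sigma_k>0$ since $\delta_0=1$. By the Cauchy--Schwarz inequality, a
feasible $\gamma$ satisfies $1\le\sigma_k\sum_i\gamma_i^2q_i^Tq_i$, with
equality exactly for $\gamma_i=\delta_i/(\sigma_kq_i^Tq_i)$. This gives the
formula, and $\|g_k^{MR}\|^2=1/\sigma_k$.

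For (b), the objective vanishes exactly when $\gamma_0=\dots=\gamma_{r-1}=0$,
and the constraint then gives $\gamma_r=1/\delta_r$.

For (c), $\gamma_r$ drops out of \eqref{qp}, which leaves the problem for
$k=r-1$. The residuals agree since $Hy_r=0$. Both iterates are global
minimizers, since $\K_{r-1}$ contains the global minimizer $x_r^{(1)}$. For the
stated $\gamma_r$, the vector $x_r^{MR}$ is orthogonal to
$y_r=\delta_r^{(1)}c_1$. By \eqref{spec} it is then a combination of
$c_2,\dots,c_r$, and hence orthogonal to $\mathcal{N}(H)$. By \eqref{pyth},
every other minimizer differs from it by a vector in $\mathcal{N}(H)$, and so
is longer.
\end{proof}

The correction in (c) has also been given for MINRES by Liu, Milzarek and
Roosta \cite[Theorem~1]{LMR}.

\section{Summary and conclusion}

Starting from the recursions alone, we have proved the convergence theorem of
Forsgren and Odland for every symmetric $H$, every $c\neq0$ and every nonzero
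scaling. The whole proof consists of \eqref{spec}, Proposition~\ref{poly} and
the evaluation of \eqref{last}.

The orthogonality of the $q_k$ and the leading term of $p_k$ are common to this
proof and that of \cite{FO}. We do not need the lemma on uniqueness of the
coefficients, a separate induction for $y_k$ and $\delta_k$, or the linear
independence of the $y_k$. The key point in \cite{FO} is that $y_r$,
$\delta_r^{(1)}$ and $Z^Tc$ are nonzero when $\delta_r=0$. Here this takes no
separate argument, since all three are given by explicit formulas. The one
added tool is the expansion of $c$ in eigenvectors. It enters only the
analysis, and no eigenvalue has to be computed.

As in \cite{FO}, the results concern exact arithmetic. They do not address how
to decide in finite precision whether $q_k$ or $\delta_k$ vanishes.

\end{document}
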